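# A Series Test for Almost Sure Jump Location in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

We determine how accurately the jumps of a fixed regression function can be located, with probability one, from $n$ equally spaced observations with iid errors. Suppose that the continuous part of the function is Hölder continuous, and that the error density is positive, is Hölder continuous in $L^1$, and has tail probabilities that decay at least polynomially. Let $C$ be the Chernoff information between this density and its translate by the jump magnitude. Under each of three natural ways of linking samples of different sizes, an eventual error bound $r_n/n$, with $r_n\ge1$, is attainable at all jump positions if and only if $\sum r_n^{-1/2}e^{-2Cr_n}$ converges. The attainable bounds are reached by a linear-time algorithm that is run at summable error levels and estimates the number of jumps and the error density. If the series diverges, every estimator fails at almost every position. We also show that, when the errors have a density, the number of jumps can be estimated consistently over a union of modulus-of-continuity classes exactly when one modulus dominates them all.

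KEY WORDS: Chernoff information; Jump-detection algorithm; Modulus of continuity; Nonparametric jump regression model; Strong consistency; Superefficiency.

## 1. INTRODUCTION

A measured curve may drift for a long time and then shift at once, as when a weather station is moved or a gauge is recalibrated. One then wants to know how many shifts occurred and where. We use the jump regression model

$$Y_{ni}=f(i/n)+\varepsilon_{ni},\qquad i=1,\ldots,n, \tag{1.1}$$

and

$$f(t)=g(t)+\sum_{j=1}^p d_jI_{[s_j,1]}(t), \tag{1.2}$$

where $g$ is continuous, $0<s_1<\cdots<s_p<1$, and $d_j\ne0$. The errors within each sample are iid, and neither their distribution nor $f$ depends on $n$. Our aim is to find all sequences $r_n\ge1$ for which an estimator $b_j$, computed from the $n$th sample, can satisfy

$$|b_j-s_j|\le r_n/n\quad\text{for all large }n\in\mathcal N,\ \text{a.s.} \tag{1.3}$$

Here $\mathcal N$ is the set of sample sizes. Statement (1.3) depends on how the samples are linked, and we consider three schemes. In each, the $\xi$'s are iid.

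- **(F) Fresh errors:** $\mathcal N=\{1,2,\ldots\}$ and $\varepsilon_{ni}=\xi_{(n,i)}$.
- **(S) A single error sequence:** $\mathcal N=\{1,2,\ldots\}$ and $\varepsilon_{ni}=\xi_i$.
- **(R) Refinement:** $\mathcal N=\{2,4,8,\ldots\}$ and $\varepsilon_{ni}=\xi_{i/n}$, so that old observations are kept.

*Example 1.1: Normal Errors.* Let $g$ be Hölder continuous and the errors $N(0,\sigma^2)$. Under (F) or (S), the bound (1.3) with

$$r_n=\frac{4\sigma^2}{d_j^2}\Big(\log n+\tfrac12\log\log n+a\log\log\log n\Big)$$

is attainable for every $a>1$, without knowledge of $g$, $p$, $d_j$, or the error distribution. For $a=1$, every estimator violates it at almost every position $s_j$, even if everything else is known. We return to this example in Section 4.

Qiu and Yandell (1998) detected jumps by thresholding differences of local least squares slopes. Their Theorem 2.1 asserts, for piecewise continuously differentiable $g$ and errors with finite variance, that the estimated number of jumps is strongly consistent and that the estimated positions converge a.s. at the rate $o(n^{-1}\log n)$. Boysen, Kempe, Liebscher, Munk, and Wittich (2009) proved strong consistency of the number, and the a.s. rate $O(n^{-1}\log n)$, for step functions with sub-Gaussian errors. The a.s. behavior of particular estimators of a single change point was studied by Ferger and Stute (1992) and by Yao, Huang, and Davis (1994).

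More is known about convergence in probability. The rate $1/n$ was obtained by Korostelev (1987), Loader (1996), Müller and Song (1997), and Gijbels, Hall, and Kneip (1999). Wu and Zhou (2024) came within logarithmic factors of it with many jumps and dependent errors. For piecewise constant means, Verzelen, Fromont, Lerasle, and Reynaud-Bouret (2023) gave upper and minimax lower bounds with exponential tails. Hore and Ramdas (2026) constructed distribution-free confidence intervals from learned likelihood ratios. Puhalskii and Spokoiny (1998) developed a theory of minimax large-deviation risks, in which the change-point problem is governed by the function introduced by Chernoff (1952).

In this article we replace order-of-magnitude bounds by a necessary and sufficient condition. For an everywhere positive error density $\varphi$ and $d\ne0$, put

$$M_d(\theta)=\int\varphi(x)^{1-\theta}\varphi(x-d)^\theta\,dx,\qquad C(d)=-\log\min_{0\le\theta\le1}M_d(\theta).$$

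Then $0<C(d)=C(-d)<\infty$. Under the Hölder and tail conditions of Section 2, and in each of the three schemes, (1.3) is attainable at all positions if and only if

$$\sum_{n\in\mathcal N}r_n^{-1/2}e^{-2Cr_n}<\infty,\qquad C=C(d_j). \tag{1.4}$$

The sequence $r_n$ need not be monotone. The converse concerns every estimator at fixed positions, so it does not follow from a minimax bound. To our knowledge, no such test has been given before. It implies that the rate stated by Qiu and Yandell needs correction under (F) and (S), and can be greatly improved under (R).

Section 2 presents the algorithm and its guarantees. Section 3 gives the converse, describes the sets of exceptional positions, and characterizes the modulus-of-continuity classes over which jumps can be counted. Examples are in Section 4, a comparison with earlier results is in Section 5, and some remarks are in Section 6. All proofs are in the appendixes.

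## 2. COUNTING AND LOCATING THE JUMPS

A *modulus* is a continuous, nondecreasing, concave function $\omega$ on $[0,1]$ that vanishes at 0 and nowhere else. Let $H^\omega$ consist of the functions $g$ with $|g(x)-g(y)|\le K\omega(|x-y|)$ for some $K$. We use two assumptions.

**AS1.** The function $g$ belongs to $H^\omega$, where $\omega$ is supplied to the algorithm.

**AS2.** The function $g$ is Hölder continuous of some positive order. The errors have an everywhere positive density $\varphi$, and for some $\gamma>0$,

$$\int|\varphi(x+h)-\varphi(x)|\,dx+P(|\varepsilon|>1/h)=O(h^\gamma),\qquad h\downarrow0.$$

*Remark 2.1.* With the default choice $\omega(\delta)=1/\log(e^2/\delta)$, AS1 holds for every Hölder function. The algorithm uses none of the constants or exponents in AS2. The normal, Laplace, logistic, and all $t$ densities satisfy AS2.

We first find the jumps roughly. Write $Y_i=Y_{ni}$ and $k=\lceil\sqrt n\rceil$, and form the blocks $B_l=\{(l-1)k+1,\ldots,lk\}$. Let $\bar Z_l$ be the average of $\arctan Y_i$ over $B_l$. The arctangent bounds the noise and preserves the jump positions. For $2\le l\le\lfloor n/k\rfloor-2$, we flag $l$ if

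$$|\bar Z_{l+1}-\bar Z_{l-1}|>u_n:=\omega(n^{-1/3})^{1/2}+n^{-1/8}. \tag{2.1}$$

Each maximal run of consecutive flagged indices is counted as one jump. If a run starts at $l$, we search for the jump in $R=B_l\cup B_{l+1}$ and use $B_{l-1}$ and $B_{l+2}$ as *pilot blocks*.

The pilot blocks provide a likelihood ratio. Put $m=\lceil n^{1/16}\rceil$ and $T=\lceil(\log n)^{2/3}\rceil+1$, and divide $[-m,m)$ into cells of width $1/m$. On each cell, let $\hat\varphi_-$ be $m$ times the fraction of the observations of $B_{l-1}$ that fall there. Define $\hat\varphi_+$ from $B_{l+2}$ in the same way, and set both to 0 outside $[-m,m)$. Let $\hat\ell$ be $\log(\hat\varphi_+/\hat\varphi_-)$ truncated to $[-T,T]$, with $0/0=1$, and let

$$\hat C=-\log\min_{1\le i<T}\int\hat\varphi_-^{\,1-i/T}\hat\varphi_+^{\,i/T}. \tag{2.2}$$

For $\alpha>0$, denote by $w(\alpha,C)$ the positive root of $w^{-1/2}e^{-Cw}=\alpha$, with $w(\alpha,\infty)=0$. Given an error level $\alpha_n$, we choose the window width

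$$\hat w=\max\big\{1,\ \lfloor w(\alpha_n\vee n^{-2},\hat C)\rfloor-1\big\}. \tag{2.3}$$

**Midpoint Procedure.** For $t\in R$, let $L(t)=\sum_{i\in R,\,i\ge t}\hat\ell(Y_i)$. Keep the candidates that beat all distant competitors:

$$\mathcal T=\{t\in R:\ L(t)>L(t')\text{ for all }t'\in R\text{ with }|t'-t|\ge\hat w\}. \tag{2.4}$$

Two candidates cannot beat each other, so any two members of $\mathcal T$ differ by at most $\hat w-1$. Report $b=(\min\mathcal T+\max\mathcal T-1)/(2n)$. If $\mathcal T$ is empty, use $R$ in its place.

**The Midpoint Jump-Detection Algorithm**

1. Flag indices by (2.1), and let $q$ be the number of runs.
2. For each run, compute $\hat\ell$, $\hat C$, and $\hat w$ from its pilot blocks.
3. Apply the midpoint procedure to each run, from left to right, to obtain $b_1,\ldots,b_q$.

*Remark 2.2.* Merging neighboring flags and reporting a midpoint come from Qiu (1994) and Qiu and Yandell (1998). The two-stage layout follows Müller and Song (1997) and Gijbels et al. (1999). Building a fixed-length interval from tests between separated parameter values is an idea of Huber (1968). The aim here is to calibrate such an interval to within a bounded number of design points when $\varphi$ is unknown.

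*Remark 2.3.* The set (2.4) can be found from running maxima, and all widths $\hat w\ge2k$ give the same set. Each run therefore costs $O(k)$ operations, and the algorithm costs $O(n)$.

When AS2 is in doubt, a simpler location estimate is available. In the definition of $L$, replace $\hat\ell$ by

$$\tilde\ell(y)=\operatorname{sign}(\bar Z_{l+2}-\bar Z_{l-1})\{\arctan y-(\bar Z_{l-1}+\bar Z_{l+2})/2\},$$

and let $n\tilde b$ be the first maximizer of $L$.

**Theorem 2.1.** Assume AS1, and let the error distribution be arbitrary. However the samples are linked, with probability one, (1) $q=p$ for all large $n$, and (2) $\tilde b_j-s_j=O(n^{-1}\log n)$ for each $j$.

**Theorem 2.2.** Assume AS1 and AS2. Let $\alpha_n>0$ and $\sum_{n\in\mathcal N}\alpha_n<\infty$. However the samples are linked, with probability one, for all large $n\in\mathcal N$,

$$q=p\quad\text{and}\quad n|b_j-s_j|\le\tfrac12\,w(\alpha_n,C(d_j)),\qquad j=1,\ldots,p. \tag{2.5}$$

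The probability that (2.5) fails at sample size $n$ is $O(\alpha_n+n^{-2})$. (Both theorems are proved in Appendix B.)

If $r_n$ satisfies (1.4), then $\alpha_n=(2r_n)^{-1/2}e^{-2Cr_n}$ is summable and (2.5) becomes (1.3). Thus (2.5) covers every bound that passes the test. Moreover, any one summable sequence $\alpha_n$ gives the corresponding bound for all magnitudes and all densities in AS2 at once.

## 3. LIMITS ON ALL JUMP-DETECTION METHODS

### 3.1 Jump Positions

Fix a function $f_0$, a magnitude $d\ne0$, a nondegenerate compact interval $J\subset(0,1)$, and an everywhere positive error density $\varphi$. Write $C=C(d)$, and let $f=f_0+dI_{[s,1]}$, where only $s\in J$ is unknown. This covers (1.2) when $f_0$ contains $g$ and the other jumps.

An *estimator* is any sequence $b_n$ of Borel functions of the $n$th sample. It may depend on $f_0$, $d$, and $\varphi$. Its *success set* for $\{r_n\}$ is

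$$\{s\in J:\ P_s(n|b_n-s|\le r_n\text{ for all large }n\in\mathcal N)>0\}.$$

At every position outside this set, the bound is violated infinitely often with probability one.

**Theorem 3.1.** Let $r_n\ge1$, and suppose that $\sum_{n\in\mathcal N}r_n^{-1/2}e^{-2Cr_n}=\infty$. Under each of (F), (S), and (R), the success set of every estimator has Lebesgue measure zero. (The proof is in Appendix C.)

Theorems 2.2 and 3.1 together establish the test (1.4). The difficulty under (S) and (R) is that the samples share their errors. An estimator might try to make its failures at different $n$ coincide, so a divergent sum of failure probabilities does not suffice.

Some exceptional positions must be allowed, as in the superefficiency theory of Le Cam (1953). Given a countable set $\{x_1,x_2,\ldots\}$, move $\tilde b_j$ to the first $x_i$ within $n^{-1/2}$ of it, if there is one. Under AS1, this device of Cover (1973) eventually returns $s_j$ exactly whenever $s_j$ is in the set. The next theorem finds the point at which uncountable success sets become possible.

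**Theorem 3.2.** Assume (F) or (S), and let $r_n=(\log n+a\log\log n)/(2C)$ for large $n$.

1. If $a\le-3/2$, the success set of every estimator is at most countable.
2. If $a>-3/2$, some estimator satisfies (1.3) at uncountably many $s\in J$.

(The proof is in Appendix C.)

Under AS2, this family of bounds therefore has three regimes.

| Coefficient | Possible success sets |
|---|---|
| $a\le-3/2$ | Always countable |
| $-3/2<a\le1/2$ | Always null, but can be uncountable |
| $a>1/2$ | Can contain every position |

### 3.2 The Number of Jumps

Theorem 2.1 asks for a modulus, which may tend to 0 as slowly as we please. This requirement cannot be removed.

**Theorem 3.3.** Let the errors have a density, and let $\Omega$ be a nonempty family of moduli. The following statements are equivalent.

1. Some estimator of $p$ is strongly consistent for all $f$ in (1.2) with $g\in\bigcup_{\omega\in\Omega}H^\omega$.
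2. Some estimator of $p$ is consistent in probability for all these $f$.
3. There is a modulus $\omega_0$ such that $\omega(\delta)=O(\omega_0(\delta))$ as $\delta\downarrow0$, for each $\omega\in\Omega$.

Furthermore, no estimator of $p$ is consistent for all $f$ whose continuous part is nondecreasing and absolutely continuous. (The proof is in Appendix D.)

The proof is a diagonal argument of the kind used for discernibility problems by Cover (1973) and Dembo and Peres (1994).

## 4. EXAMPLES

As $\alpha\downarrow0$,

$$w(\alpha,C)=C^{-1}\{\log(1/\alpha)-\tfrac12\log\log(1/\alpha)\}+O(1). \tag{4.1}$$

If $\varphi$ is symmetric, then $C(d)=-\log M_d(1/2)$.

### 4.1 Normal Errors Revisited

Here $C(d)=d^2/(8\sigma^2)$. For the bounds of Example 1.1, the terms of (1.4) have order $1/\{n\log n(\log\log n)^a\}$, so the series converges exactly when $a>1$. By (4.1), the single choice

$$\alpha_n=1/\{n\log n\,\log\log n\,(\log\log\log n)^2\}$$

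for large $n$ attains the bounds for all $a>1$. Under (R), the same statements hold with $n$ replaced by $\log n$ in the formulas for $r_n$ and $\alpha_n$.

### 4.2 Heavier Tails

For $\varphi(x)=e^{-|x|}/2$, we have $C(d)=|d|/2-\log(1+|d|/2)$. The same algorithm, with the same $\alpha_n$, attains the bounds of Example 1.1 with $4\sigma^2/d_j^2$ replaced by $1/\{2C(d_j)\}$. The corresponding statement holds for Cauchy errors, which have no mean.

## 5. COMPARISON WITH EARLIER RATE RESULTS

Qiu and Yandell (1998) did not specify how the samples are linked, although their notation suggests (S). Under (S) or (F), Theorem 3.2 shows that with normal errors no estimator has a.s. error $o(n^{-1}\log n)$ at more than countably many positions. Their rate therefore cannot hold as stated. Their proof applies an iterated-logarithm bound to all windows at once, whereas the largest average over windows of width $\log n$ follows the law of Erdős and Rényi (1970).

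Theorem 2.1 gives their two consistency conclusions, with the corrected rate, without moments or derivatives. Under AS2, Theorem 2.2 then gives the best possible bounds. Under (R), these can be of order $n^{-1}\log\log n$.

The a.s. bound of Boysen et al. (2009) identifies the order of $r_n$ for one estimator. The tail bounds of Verzelen et al. (2023) match up to constant factors in the exponent. Large-deviation results identify an exponent at the logarithmic scale, which corresponds to the leading term of $r_n$. None of these separates the bounds in Example 1.1 or gives a pathwise converse for all estimators.

In form, (1.4) resembles the test of Erdős and Révész (1975) for the longest run of heads, and its factor $r_n^{-1/2}$ is that of Bahadur and Ranga Rao (1960). Those results concern a given statistic, whereas (1.4) describes the best that any estimator can do.

## 6. CONCLUDING REMARKS

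For a fixed function with finitely many jumps, an equally spaced design, and iid errors, we have characterized the attainable a.s. location bounds under AS2. The block and cell sizes were chosen for the proofs, and we have not studied finite-sample performance. The midpoint estimator is designed for (1.3), and we do not claim that its error is $O_P(1/n)$.

Questions left open include (a) densities that vanish on intervals, for which the power of $r_n$ in (1.4) may change; (b) dependent errors; and (c) jumps in derivatives.

## APPENDIX A: PROPERTIES OF LOG-LIKELIHOOD RATIO SUMS

Throughout the appendixes, $c$ and $K$ are positive constants that may change from line to line. We write $\Psi(w)=w^{-1/2}e^{-Cw}$ and $\rho=e^{-C}$, where $C=C(d)$.

Let $\varphi>0$ and $X_i=\log\{\varphi(\xi_i-d)/\varphi(\xi_i)\}$, so that $Ee^{\theta X_i}=M_d(\theta)$. A density cannot be periodic, so $X_i$ is not constant. Hence $M_d<1$ on $(0,1)$, while $M_d(0)=M_d(1)=1$. The minimum $\rho$ is therefore attained at an interior point $\theta_0$, near which $M_d$ is smooth. For a finite index set $W$, put $S(W)=\sum_{i\in W}X_i$.

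**Lemma A.1.** For every sufficiently large $K_0$, there are $c,K>0$ and $\beta\in(0,1)$ such that, for all nonempty finite $W$ and $W'$,

(a) $P\{S(W)\ge0\}\le K\Psi(|W|)$;

(b) $c\Psi(|W|)\le P\{|S(W)|\le K_0\}\le K\Psi(|W|)$;

(c) $P\{|S(W)|\le K_0,\ |S(W')|\le K_0\}\le K\{\Psi(|W|)+\Psi(|W'|)\}\beta^{|W\triangle W'|}$.

*Proof.* Let $w=|W|$, and define $\tilde P$ by the density $e^{\theta_0S(W)}/\rho^w$. Under $\tilde P$, the summands are iid with mean 0, variance $\sigma_0^2>0$, and finite third absolute moment. By the Berry–Esseen theorem, the $\tilde P$-probability that $S(W)$ lies in an interval differs from the $N(0,w\sigma_0^2)$ probability by at most $A/\sqrt w$, with $A$ independent of the interval and of $w$.

Intervals of a given length thus have $\tilde P$-probability at most $K/\sqrt w$. If $K_0$ is large compared with $A\sigma_0$, then $[-K_0,K_0]$ has $\tilde P$-probability at least $c/\sqrt w$ for all $w\ge K_0^2/\sigma_0^2$. For the finitely many smaller $w$, that probability is positive by Chebyshev's inequality. Now

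$$P\{S(W)\in F\}=\rho^w\tilde E\big[e^{-\theta_0S(W)};\,S(W)\in F\big].$$

This gives (b). Dividing $[0,\infty)$ into unit intervals gives (a).

For (c), suppose that $|W|\le|W'|$. Let $U$, $V$, $U'$ be the sums over $W\setminus W'$, $W\cap W'$, $W'\setminus W$, and let $u$, $v$, $u'$ be the sizes of these sets. Then $u\le u'$. On the event in (c), $U'-U\ge-2K_0$ and $U+V\ge-K_0$. Its indicator is therefore at most

$$e^{2\theta_0K_0}\,e^{\theta_0(U+U')/2}\,e^{\theta_0V}I\{|U+V|\le K_0\}.$$

Integrating first over $V$ and using the interval bound, we find that its probability is at most

$$K\,M_d(\theta_0/2)^{u+u'}\rho^v(1+v)^{-1/2}.$$

The strict Cauchy–Schwarz inequality gives $\beta_0:=M_d(\theta_0/2)/\rho^{1/2}<1$. Because $u'\ge u$ and $u+v\le(1+u)(1+v)$, the last display is at most $K\Psi(u+v)(1+u)^{1/2}\beta_0^{u+u'}$. Any $\beta\in(\beta_0,1)$ now gives (c). ∎

We also use two classical inequalities for a sum $S$ of $w$ independent variables $V_i$. If each $V_i$ takes values in an interval of length $h$, then $P(S-ES\ge wx)\le\exp(-2wx^2/h^2)$ for $x>0$ (Hoeffding 1963). For any $\lambda>0$, the Kolmogorov–Rogozin inequality (Rogozin 1961) states that, with an absolute constant $K$,

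$$\sup_xP(x\le S\le x+\lambda)\le K\Big[\sum_i\big\{1-\sup_xP(x\le V_i\le x+\lambda)\big\}\Big]^{-1/2}. \tag{A.1}$$

## APPENDIX B: PROOFS OF THEOREMS 2.1 AND 2.2

### B.1 Proof of Theorem 2.1

The function $\mu(x)=E\arctan(x+\varepsilon)$ is strictly increasing and 1-Lipschitz. Hence $\Delta_j=\mu(f(s_j))-\mu(f(s_j-))\ne0$. By Hoeffding's inequality, outside an event of probability $O(n^{-2})$,

$$\max_l|\bar Z_l-E\bar Z_l|\le n^{-1/8}/4. \tag{B.1}$$

Let $\tau_j=\lceil ns_j\rceil$, and let $B_{l_j}$ be the block containing $\tau_j$. Assume (B.1), with $n$ large. If $|l-l_j|\ge2$ for all $j$, then

$$|\bar Z_{l+1}-\bar Z_{l-1}|\le K\omega(3k/n)+n^{-1/8}/2<u_n.$$

On the other hand, $\bar Z_{l_j+1}-\bar Z_{l_j-1}=\Delta_j+o(1)$ and $u_n\to0$, so $l_j$ is flagged. The distances between the $l_j$ tend to infinity. Thus $q=p$, and the $j$th run starts at $l_j-1$ or $l_j$. The Borel–Cantelli lemma proves (1).

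For either starting value, $\tau_j\in R$, the pilot blocks lie on opposite sides of the jump, and the four blocks contain no other jump. By a union bound, it suffices to analyze the second stage for each of these two *nonrandom* values of $l$. For nonrandom $l$, the pilot blocks are independent of the observations in $R$. We use this reduction in both proofs.

Condition on pilot blocks whose averages obey the bound in (B.1). For large $n$ and $i\in R$, the mean of $\tilde\ell(Y_i)$ is at most $-|\Delta_j|/4$ if $i<\tau_j$ and at least $|\Delta_j|/4$ if $i\ge\tau_j$. Hoeffding's inequality gives

$$P\{L(t)\ge L(\tau_j)\}\le\exp\{-|t-\tau_j|\Delta_j^2/(8\pi^2)\}.$$

The sum of these bounds over $|t-\tau_j|\ge16\pi^2\Delta_j^{-2}\log n$ is $O(n^{-2})$. This proves (2). ∎

### B.2 Proof of Theorem 2.2

Replacing $\alpha_n$ by $\alpha_n\vee n^{-2}$ leaves the algorithm unchanged and does not increase the bound in (2.5). We may thus assume that $\alpha_n\ge n^{-2}$. Fix $j$ and one of the two values of $l$, and write $s,d,\tau$ for $s_j,d_j,\tau_j$. Put $\varphi_-=\varphi(\cdot-f(s-))$ and $\varphi_+=\varphi(\cdot-f(s))$.

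*Step 1: The histograms.* The four blocks lie within $O(n^{-1/2})$ of $s$. By AS2, the density of each $Y_i$ in them is within $O(n^{-c})$, in $L^1$, of $\varphi_-$ if $i<\tau$ and of $\varphi_+$ if $i\ge\tau$.

Let $\Pi$ average a function over each cell and set it to 0 outside $[-m,m)$. This operator is an $L^1$ contraction, and

$$\|\Pi\varphi_\pm-\varphi_\pm\|_1\le2\sup_{|h|\le1/m}\|\varphi(\cdot+h)-\varphi\|_1+\int_{|y|\ge m}\varphi_\pm=O(m^{-\gamma}).$$

Each cell fraction is within $n^{-1/5}$ of its mean, except with probability at most $2\exp(-2n^{1/10})$. When this holds for all $2m^2$ cells, $\|\hat\varphi_\pm-E\hat\varphi_\pm\|_1=O(n^{-3/40})$.

Take $\eta=n^{-c}$ with $c$ small. For large $n$, the densities of the $Y_i$ are within $\eta$ of the corresponding $\varphi_\pm$, and

$$\|\hat\varphi_\pm-\varphi_\pm\|_1\le\eta \tag{B.2}$$

except with probability $O(n^{-2})$. We now condition on pilot data satisfying (B.2). All estimates below are uniform in these data.

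*Step 2: The window width.* Let $\hat M(\theta)=\int\hat\varphi_-^{1-\theta}\hat\varphi_+^\theta$. The inequality $|x^\theta-y^\theta|\le|x-y|^\theta$ and Hölder's inequality give

$$|\hat M(\theta)-M_d(\theta)|\le\eta^\theta+\eta^{1-\theta},\qquad0<\theta<1. \tag{B.3}$$

On the grid in (2.2), this is at most $2\eta^{1/T}=o(1/\log n)$. Because $M_d'(\theta_0)=0$, the minimum of $M_d$ on the grid is $\rho+O(T^{-2})=\rho+o(1/\log n)$. Hence $\hat C-C=o(1/\log n)$.

Put $w_n=w(\alpha_n,C)$, which tends to infinity. For $C'\ge C/2$, we have $w(\alpha_n,C')=O(\log n)$, and implicit differentiation gives $|\partial w/\partial C'|\le w/C'$. It follows that $w(\alpha_n,\hat C)-w_n\to0$. For large $n$, therefore,

$$w_n-3\le\hat w\le w_n=O(\log n). \tag{B.4}$$

*Step 3: Exponential moments.* For $i\in R$ with $i<\tau$, let $\rho_i=Ee^{\theta_0\hat\ell(Y_i)}$. Pointwise,

$$\hat\varphi_-e^{\theta_0\hat\ell}\le\hat\varphi_-^{1-\theta_0}\hat\varphi_+^{\theta_0}+e^{-\theta_0T}\hat\varphi_-.$$

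The density of $Y_i$ is within $2\eta$ of $\hat\varphi_-$. With (B.3), this yields

$$\rho_i\le\hat M(\theta_0)+e^{-\theta_0T}+2\eta e^T\le e^{-C+\epsilon_n},\qquad0\le\epsilon_n=o(1/\log n). \tag{B.5}$$

*Step 4: The square-root factor.* Let $\ell=\log(\varphi_+/\varphi_-)$. The two densities are distinct and positive. Hence there is $\lambda\in(0,1)$ for which both $\{2\lambda<\ell<1/\lambda\}$ and $\{-1/\lambda<\ell<-2\lambda\}$ have positive $\varphi_-$-probability.

For fixed $\delta>0$, consider the set where $|\ell|\le1/\lambda$ and at least one of the ratios $\hat\varphi_\pm/\varphi_\pm$ differs from 1 by more than $\delta$. By (B.2) and Markov's inequality, its $\varphi_-$-probability is at most $(1+e^{1/\lambda})\eta/\delta$. Taking $\delta$ small, we see that for large $n$ the variable $\hat\ell(Y_i)$ falls in each of $(\lambda,2/\lambda)$ and $(-2/\lambda,-\lambda)$ with probability at least $c$.

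Now tilt the law of each $Y_i$, $i<\tau$, by $e^{\theta_0\hat\ell}/\rho_i$. Because $\rho_i\le1$, both probabilities remain at least $ce^{-2/\lambda}$. No interval of length $\lambda$ meets both ranges. By (A.1), a sum of $w$ tilted terms lies in any such interval with probability at most $K/\sqrt w$. Undoing the tilt as in Lemma A.1(a) and using (B.5), we obtain, for $t=\tau-w\in R$,

$$P\{L(t)\ge L(\tau)\}\le Kw^{-1/2}e^{-(C-\epsilon_n)w}. \tag{B.6}$$

The same bound holds for $t=\tau+w\in R$. To see this, exchange the two sides in Steps 3 and 4 and replace $(\hat\ell,\theta_0)$ by $(-\hat\ell,1-\theta_0)$.

*Step 5: Conclusion.* Summing (B.6) over $w\ge\hat w$ and using (B.4) gives

$$P(\tau\notin\mathcal T)\le K\Psi(\hat w)e^{\epsilon_n\hat w}\le K\alpha_n.$$

If $\tau\in\mathcal T$, then $ns$ lies in $(\min\mathcal T-1,\max\mathcal T]$. This interval has midpoint $nb$ and length at most $\hat w\le w_n$, so $n|b-s|\le w_n/2$. Adding the probabilities that (B.1) or (B.2) fails gives the stated probability bound. The Borel–Cantelli lemma completes the proof. ∎

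## APPENDIX C: PROOFS OF THEOREMS 3.1 AND 3.2

### C.1 Two Preliminary Facts

Write $\varepsilon_{ni}=\xi_{\kappa(n,i)}$, where $\kappa(n,i)$ is $(n,i)$, $i$, or $i/n$ according to the scheme. For $s<s'$, define the window

$$W_n(s,s')=\{\kappa(n,i):s\le i/n<s'\}.$$

Choose $K_0$ so that Lemma A.1 applies to both $d$ and $-d$, and put

$$A^\pm(W)=\Big\{\xi:\ \Big|\sum_{i\in W}\log\frac{\varphi(\xi_i\pm d)}{\varphi(\xi_i)}\Big|\le K_0\Big\}.$$

Fix an estimator and an integer $N$. Let $G(s)$ be the set of $\xi$ for which, when the true position is $s$, we have $n|b_n-s|\le r_n$ for all $n\ge N$ in $\mathcal N$.

Suppose that $n\ge N$, $n\in\mathcal N$, and $n(s'-s)>2r_n$. Let $W=W_n(s,s')$, and let $D$ be an event of positive probability that depends only on coordinates outside $W$. The first fact is that

$$P\{A^+(W)\mid D\}\le P\{A^+(W)\cap G(s)^c\mid D\}+e^{K_0}P\{A^-(W)\cap G(s')^c\mid D\}. \tag{C.1}$$

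To prove it, obtain $\xi'$ from $\xi$ by adding $d$ to the coordinates in $W$. The pairs $(s,\xi)$ and $(s',\xi')$ produce the same $n$th sample, and $b_n$ cannot be within $r_n/n$ of both positions. The translation therefore maps $A^+(W)\cap D\cap G(s)$ into $A^-(W)\cap D\cap G(s')^c$. On $A^+(W)$ we have $\prod_W\varphi(\xi_i)\le e^{K_0}\prod_W\varphi(\xi_i')$, so a change of variables gives (C.1).

Call an event a *box* if it restricts finitely many coordinates to intervals with rational or infinite endpoints. There are countably many boxes, and their finite disjoint unions form an algebra that generates the product $\sigma$-field. Approximating an event by such a union gives the second fact: if $P(G)>0$ and $\eta>0$, some box $D$ of positive probability has $P(G^c\mid D)\le\eta$. The same holds on the product of $J$ and the error space, with sets $I\times D$, where $I$ is an interval.

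### C.2 Proof of Theorem 3.1

Disregard the $n$ with $r_n>C^{-1}\log n$, whose terms have a finite sum. For the other $n$, let $w_n=\lfloor2r_n\rfloor+1$. Then $w_n>2r_n$, $w_n/n\to0$, and $\sum\Psi(w_n)=\infty$.

Suppose that the success set has positive measure. By Fubini's theorem, $\{(s,\xi):\xi\in G(s)\}$ has positive product measure for some $N$. Given $\eta>0$, choose $I\times D$ on which this set has relative measure at least $1-\eta$. Under (R), split $I$ at the finitely many design points that index the coordinates of $D$, and keep an open piece with the same property. In all three schemes, windows with endpoints in $I$ then avoid the coordinates of $D$ once $n$ is large.

Let $Q$ be the law under which $s$ is uniform on $I$ and, independently, $\xi$ has law $P(\cdot\mid D)$. The event $B=\{\xi\notin G(s)\}$ has $Q(B)\le\eta$. Put $W_n^+=W_n(s,s+w_n/n)$ and $W_n^-=W_n(s-w_n/n,s)$. Each has $w_n$ elements. Define

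$$A_n^\pm=\{s\pm w_n/n\in I,\ \xi\in A^\pm(W_n^\pm)\}.$$

Choose a finite set $\mathcal N_0$ of retained sample sizes with $\Lambda:=\sum_{\mathcal N_0}\Psi(w_n)\ge1$. Take its members so large that $n\ge N$, $w_n/n\le|I|/2$, and the windows avoid the coordinates of $D$. Let $Z^\pm$ be the number of $n\in\mathcal N_0$ for which $A_n^\pm$ occurs.

By Lemma A.1(b), $E_QZ^+\ge c\Lambda$. Apply (C.1) with $s'=s+w_n/n$, integrate over those $s\in I$ with $s'\in I$, and sum over $n$. This gives

$$c\Lambda\le E_Q(Z^+;B)+e^{K_0}E_Q(Z^-;B). \tag{C.2}$$

We claim that

$$E_Q(Z^\pm)^2\le K(\Lambda+\Lambda^2), \tag{C.3}$$

where $K$ depends only on $\varphi$, $d$, and $J$. Condition on $s$ and expand the square. By Lemma A.1(b), the diagonal terms contribute at most $K\Lambda$. By independence, the pairs with disjoint windows contribute at most $K\Lambda^2$. It remains to consider overlapping windows at sample sizes $n<n'$.

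*Scheme (F).* There are no overlapping windows.

*Scheme (S).* The windows are intervals of integers. The left endpoint of $W_n^+$ is $\lceil ns\rceil$, and the right endpoint of $W_n^-$ is $\lceil ns\rceil-1$. Two overlapping windows of the same sign thus have a symmetric difference of size at least $(n'-n)\min J-1$. Lemma A.1(c) and a geometric series bound their total contribution by $K\Lambda$.

*Scheme (R).* Write $n'=2^ln$. An overlap requires an interval of length $w_{n'}/n'$ with endpoint $s$ to contain a multiple of $1/n$. Since $n|I|\ge1$, this has $Q$-probability at most $2w_{n'}2^{-l}$. The points $i/n'$ with $i$ odd are not on the coarser grid, so the symmetric difference has size at least $(w_{n'}-1)/2$. By Lemma A.1(c), the overlapping case of this pair contributes, after averaging over $s$, at most

$$K\{\Psi(w_n)+\Psi(w_{n'})\}\,2^{-l}w_{n'}\beta^{w_{n'}/2}\le K\{\Psi(w_n)+\Psi(w_{n'})\}\,2^{-l}.$$

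The sum over all pairs is at most $K\Lambda$.

This proves (C.3). Applying the Cauchy–Schwarz inequality to (C.2) now gives

$$c\le K\eta^{1/2}(1+1/\Lambda)^{1/2}. \tag{C.4}$$

The constants do not depend on $\eta$, $I$, or $D$, and $\Lambda\ge1$. For small $\eta$, this is a contradiction. ∎

### C.3 Proof of Theorem 3.2

Fix $n_*$ such that, for $n\ge n_*$, the sequence $r_n$ is increasing and at least 2, and $r_n/n$ is decreasing. Note that

$$n\Psi(2r_n)/r_n\asymp(\log n)^{-a-3/2}. \tag{C.5}$$

*Part 1.* It suffices to treat $a=-3/2$. Suppose that the success set is uncountable, and fix $\eta>0$. Each of its points has an integer $N$ and a box $D$ with $P\{G(s)^c\mid D\}\le\eta$. Infinitely many points share the same $N$ and $D$. Among them are pairs $s<s'$ with $\delta=s'-s$ arbitrarily small.

Let $n_0$ be the first $n\ge n_*$ with $n\delta>2r_n$. This inequality then holds for all $n\ge n_0$, and $n_0\to\infty$ as $\delta\to0$. Take $\delta$ so small that $n_0>\max(N,n_*)$ and that the windows $W_n=W_n(s,s')$, $n\ge n_0$, avoid the coordinates of $D$. By minimality, $(n_0-1)\delta\le2r_{n_0}$.

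Let $\mathcal N_0=\{n_0,\ldots,n_0+\lfloor1/\delta\rfloor\}$. For $n\in\mathcal N_0$, we have $1\le|W_n|\le n\delta+1\le2r_{n_0}+3$. By (C.5),

$$\Lambda:=\sum_{\mathcal N_0}\Psi(|W_n|)\ge\frac{n_0-1}{2r_{n_0}}\,\Psi(2r_{n_0}+3)\ge c_0,$$

where $c_0>0$ does not depend on $\eta$ or $\delta$.

Let $Z^\pm$ count the events $A^\pm(W_n)$, $n\in\mathcal N_0$, that occur, and work under $P(\cdot\mid D)$. The proof of (C.3) for (F) and (S) applies, because under (S) the left endpoints are again $\lceil ns\rceil$. Both $G(s)^c$ and $G(s')^c$ have conditional probability at most $\eta$. Summing (C.1) and applying the Cauchy–Schwarz inequality gives (C.4) with $\Lambda\ge c_0$. This is impossible if $\eta$ was chosen small enough.

*Part 2.* Choose a small $\delta_1\le1/4$, and put $\delta_{l+1}=\delta_l^2$ and

$$\mathcal E=\Big\{\min J+\sum_{l\ge1}e_l\delta_l:\ e_l\in\{0,1\}\Big\}\subset J.$$

Two points whose digits first differ at $l$ are at a distance between $\delta_l-2\delta_l^2$ and $\delta_l+2\delta_l^2$. In particular, $\mathcal E$ is uncountable.

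Let $L_n(x)$ be the log-likelihood of the position $x$, and set

$$\mathcal T_n=\{x\in\mathcal E:\ L_n(x)>L_n(y)\text{ for all }y\in\mathcal E\text{ with }n|y-x|>2r_n\}.$$

This set has diameter at most $2r_n/n$. Let $b_n=(\inf\mathcal T_n+\sup\mathcal T_n)/2$, with $b_n=\min J$ if the set is empty. The estimator is measurable because it depends only on the ordering of the finitely many values of $L_n$. It suffices to show that $\sum_nP_s(s\notin\mathcal T_n)<\infty$ for each $s\in\mathcal E$.

Let $n_l$ be the first $n\ge n_*$ with $n(\delta_l+2\delta_l^2)>2r_n$. If $\delta_1$ is small enough, then uniformly in $l$,

$$n_l\delta_l\asymp r_{n_l},\qquad n_l\ge1/\delta_l,\qquad n_l\delta_l^2\le1/4.$$

For $n\ge n_*$, a point $y$ whose digits first differ from those of $s$ at $l$ can exclude $s$ from $\mathcal T_n$ only if $n\ge n_l$. The window between $s$ and $y$ then has size at least

$$n(\delta_l-2\delta_l^2)-1\ge v_{nl}:=2r_{n_l}-2+(n-n_l)\delta_l/2.$$

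The difference $L_n(y)-L_n(s)$ is a sum of the form in Lemma A.1, for $d$ or $-d$. It depends on $y$ only through the side and the size of this window. Summing Lemma A.1(a) over the possible sizes, we see that some such $y$ excludes $s$ with probability at most $K\Psi(v_{nl})$. By (C.5),

$$\sum_{n\ge n_l}\Psi(v_{nl})\le K\Psi(2r_{n_l})/\delta_l\le K(\log n_l)^{-a-3/2}.$$

This is summable in $l$, because $a>-3/2$ and $\log n_l\ge2^{l-1}\log(1/\delta_1)$. ∎

## APPENDIX D: PROOF OF THEOREM 3.3

Statement 3 implies statement 1 by Theorem 2.1, applied with $\omega_0$. Statement 1 clearly implies statement 2.

Assume statement 2, with estimator $q_n$. Let $\mathcal P$ be the countable set of continuous, nondecreasing, piecewise linear functions with rational knots and rational values at the knots. Every $H^\omega$ contains $\mathcal P$.

For $g\in\mathcal P$ and $0<\delta\le1$, let $e_g(\delta)$ be the smallest number $1/m$, with $m\ge2$ an integer, for which

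$$P(q_n=1)>2/3\ \text{ under }f=g+m^{-1}I_{[1/2,1]},\ \text{ for some }n\in\mathcal N\text{ with }m\le n\le1/\delta. \tag{D.1}$$

Put $e_g(\delta)=1$ if there is no such $m$, and $e_g(0)=0$. The function $e_g$ is nondecreasing, and consistency implies that $e_g(\delta)\to0$ as $\delta\downarrow0$. Enumerate $\mathcal P$ as $g^{(1)},g^{(2)},\ldots$, and let $\omega_0$ be the least concave majorant of $\sum_i2^{-i}e_{g^{(i)}}^{1/2}$. Then $\omega_0$ is a modulus, and $e_g=o(\omega_0)$ at 0 for every $g\in\mathcal P$.

Let $\omega$ be any modulus that is not $O(\omega_0)$, so that $\omega(\delta)\ge\omega_0(\delta)$ for arbitrarily small $\delta$. We construct a function in $H^\omega$ at which $q_n$ is inconsistent.

Start with $g_1=0$ and $\eta_0=1$. Given $g_l\in\mathcal P$ and $\eta_0,\ldots,\eta_{l-1}>0$, choose $\delta$ with

$$e_{g_l}(\delta)\le2^{-l}\min\{\omega(\delta),\eta_0,\ldots,\eta_{l-1}\}.$$

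Write $e_{g_l}(\delta)=1/m_l$, and let $n_l$ be a sample size as in (D.1). Then $n_l\ge m_l\ge2^l$. Let $h_l$ equal 0 up to $1/2-1/(2n_l)$, equal $1/m_l$ from $1/2$ onward, and be linear in between. Put $g_{l+1}=g_l+h_l\in\mathcal P$. By concavity of $\omega$,

$$|h_l(x)-h_l(y)|\le2^{1-l}\omega(\delta)\min\{1,|x-y|/\delta\}\le2^{1-l}\omega(|x-y|). \tag{D.2}$$

On the grid $\{i/n_l\}$, the function $h_l$ coincides with $m_l^{-1}I_{[1/2,1]}$. Hence $P(q_{n_l}=1)>2/3$ under $f=g_{l+1}$. Translation of a density is continuous in $L^1$, so there is $\eta_l>0$ such that this probability exceeds $1/2$ whenever $\|f-g_{l+1}\|_\infty\le\eta_l$. This completes the inductive step.

By (D.2), $g=\sum_lh_l$ belongs to $H^\omega$. Also, $\|g-g_{l+1}\|_\infty\le\eta_l$ for every $l$. The function $f=g$ has no jumps, yet $P(q_{n_l}=1)>1/2$ for all $l$. Therefore $\omega\notin\Omega$, which proves statement 3.

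Finally, the construction used consistency only when the continuous part is in $\mathcal P$. The function $g$ is nondecreasing and absolutely continuous, because $h_l'\ge0$ and $\sum_l\|h_l'\|_1<\infty$. Taking $\omega=\omega_0^{1/2}$ proves the last assertion. ∎
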